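\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{conditionC}{Condition C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf Which Analyses Survive When Counterfactuals Depend on the Number of Subjects Exposed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Miles, Petersen and van der Laan showed that a targeted estimator designed for independent subjects remains valid when all outcomes in a single group depend on how many subjects are exposed. We ask whether the same is true of every estimator, and whether the usual efficiency bound survives. Under bounded likelihood ratios, all uniformly asymptotically linear estimators keep their expansions if and only if the realized outcome law lies, with high probability, in a bounded number of Hellinger balls of radius $O(n^{-1/2})$. Otherwise an estimator that is efficient without interference can be inconsistent. Every such estimator is repaired by taking its median over certain random deletions of $\sqrt n$ subjects, and this order cannot be reduced. Efficiency for the population-average direct effect cannot be repaired. With discrete covariates, its minimax squared error, measured in units of the usual bound, is exactly $1+R^2\sqrt{2/(\pi e)}$, where $R^2$ is the share of the variance of exposure explained by the propensity score. We find the exact worst-case coverage of the Wald interval and, for $R\le1/2$, the optimal 95\% critical value. A uniformly valid interval that has the usual length at even one law with a constant effect must lose the root-$n$ rate at others.
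\end{abstract}

\section{Introduction}

Most methods of causal inference were developed for subjects who do not affect one another. When the exposure is a shared resource, each outcome may instead depend on how many subjects draw on it. This is the stratified interference assumption of Hudgens and Halloran (2008). Miles, Petersen and van der Laan (2019), hereafter MPV, studied observational data from one group of this kind. They proved that the ordinary targeted maximum likelihood estimator (TMLE) is asymptotically normal for effects defined at the observed proportion exposed, conditionally on the covariates in the sample.

Their work suggests a broader principle: analyze the data as though there were no interference, and interpret the answer at the observed proportion. MPV give an intuitive argument covering any efficient estimator, and remark that other estimators may share the interpretation but seem harder to analyze. For population-average effects, they recover the usual variance when the summary $k_n(\bar A)$ on which outcomes depend converges. This excludes dependence on the number exposed.

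Several authors have justified particular no-interference estimators under other models (S\"avje, Aronow and Hudgens, 2021; Li and Wager, 2022). Menzel (2025) treats weighting estimators of effects that vary with the realized assignment in an experiment. Owusu and Avila M\'arquez (2026) determine what standard identification formulas recover under arbitrary interference. We know of no result that says when the principle holds for all estimators, or what the best procedure can achieve when it fails.

In this paper, we address both questions in the model of MPV. We (i) characterize the forms of interference under which every asymptotically linear estimator keeps its expansion, (ii) give a modification that restores the expansion under all other forms, and (iii) derive the efficiency bound for the population-average direct effect. The difficulties arise when outcomes are sensitive to a change of order $\sqrt n$ in the number exposed. This is a natural scale for a shared resource: in a service system with a square-root safety margin, such a change in load has a non-vanishing effect on the probability of delay (Halfin and Whitt, 1981).

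Three ingredients have precedents. Lee, Cha and Kim (2024) discard observations to make two samples of fixed sizes resemble one i.i.d.\ sample, so that a black-box test can be applied. We use this device and add a median step, without which the deletion would contribute first-order noise. The normal limit for a sum conditioned on another sum is classical (Holst, 1981). Maximizing a conditional error rate and then averaging it is the calculation of Proschan and Hunsberger (1995) for trials with a data-dependent sample size. In our problem the conditioning statistic is not observed, and we also prove lower bounds over all procedures.

\section{The Model \& Target Parameters}

\subsection{The statistical model}

We observe $O_i=(W_i,A_i,Y_i)$ for $i=1,\ldots,n$, consisting of covariates, a binary exposure and an outcome. Let $S=\sum_iA_i$ and $\bar A=S/n$. The pairs $(W_i,A_i)$ are i.i.d.\ with law $G$. Given all of these pairs, the outcomes are independent and
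\[
Y_i\sim Q_S(\,\cdot\mid W_i,A_i).
\]
This is the model $\mathcal M_{si}$ of MPV, with $Q_s$ their outcome law at $k_n(s/n)$. Since $k_n$ is arbitrary, $Q_s$ may depend on $n$. To obtain uniform statements we let $G$ depend on $n$ as well. A choice of $(G,Q_0,\ldots,Q_n)$ for each $n$ is an \emph{interference sequence}, and $\Pr$ and $E$ refer to it. Write
\[
P_s=G\otimes Q_s,\qquad p=1-q=G(A=1),\qquad Z_n=\frac{S-np}{\sqrt{npq}}.
\]
All the $P_s$ belong to a class $\mathcal P$ of laws for one observation. For some $\delta>0$, every $P\in\mathcal P$ satisfies $\delta\le P(A=1)\le1-\delta$.

The model is linked to i.i.d.\ sampling by
\begin{equation}\label{link}
\Pr(\,\cdot\mid S=s)=P_s^n(\,\cdot\mid S=s).
\end{equation}
This does not by itself carry i.i.d.\ guarantees over. Each $P_s^n$ is used only on an event of probability $O(n^{-1/2})$, on which those guarantees may fail.

\subsection{Estimands and estimators}

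For a functional $\psi$ on $\mathcal P$, the target is its realized value $\psi(P_S)$. Let $D_P$ be functions with $PD_P=0$ and $\sup_P\|D_P\|_\infty<\infty$, and put
\[
L_n(P)=\psi(P)+\frac1n\sum_{i=1}^nD_P(O_i).
\]
An estimator $T_n$ is \emph{uniformly asymptotically linear} (UAL), with influence curve $D_P$, if
\[
\sup_{P\in\mathcal P}P^n\{\sqrt n\,|T_n-L_n(P)|>\epsilon\}\to0\qquad\text{for all }\epsilon>0.
\]
This property concerns i.i.d.\ data only. The estimator \emph{transfers} to an interference sequence if $T_n=L_n(P_S)+o_p(n^{-1/2})$ under that sequence.

Our main example is the direct effect. Let $g$ be the propensity score, $\bar Q_P$ the outcome regression, and $\tau_P(w)=\bar Q_P(w,1)-\bar Q_P(w,0)$. The functional $\psi(P)=E_P\tau_P(W)$ has efficient influence curve
\begin{equation}\label{eic}
D_P=\tau_P(W)-\psi(P)+\kappa(W,A)\{Y-\bar Q_P(W,A)\},\qquad
\kappa=\frac{A-g(W)}{g(W)\{1-g(W)\}}.
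\end{equation}
Under the structural assumptions of MPV, $\psi(P_S)$ is the population-average direct effect with the proportion exposed held at $\bar A$. Their conditional direct effect is $\Psi_n=n^{-1}\sum_i\tau_{P_S}(W_i)$. An efficient estimator transfers precisely when
\begin{equation}\label{cond}
T_n-\Psi_n=\frac1n\sum_{i=1}^n\kappa(W_i,A_i)\{Y_i-\bar Q_{P_S}(W_i,A_i)\}+o_p(n^{-1/2}).
\end{equation}
The summands are independent and centered given all covariates and exposures. Transfer therefore justifies the usual inference for $\Psi_n$ whenever their variance stays away from zero.

\section{When Every Estimator Transfers}

Let $d(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ define the Hellinger distance.

\begin{conditionC}
For each $\epsilon>0$ there is an integer $K$ such that
\[
\liminf_{n\to\infty}\ \max_{t_1,\ldots,t_K}\Pr\Big\{\min_{k\le K}d(P_S,P_{t_k})\le K/\sqrt n\Big\}\ge1-\epsilon.
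\]
\end{conditionC}

\begin{theorem}\label{criterion}
Suppose $dP_s/dP_t\le\Lambda<\infty$ for all $n,s,t$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition C holds.
\item[(ii)] Any events $B_n$ with $\sup_{P\in\mathcal P}P^n(B_n)\to0$ satisfy $\Pr(B_n)\to0$.
\item[(iii)] Every UAL estimator of every functional transfers.
\end{enumerate}
If Condition C fails, then for each UAL estimator there is one with the same functional and influence curve that is inconsistent for $\psi(P_S)$. This last statement needs no bound on likelihood ratios.
\end{theorem}

Proofs are in the Appendix. The likelihood ratio bound holds for a binary outcome whose risks stay away from zero and one. By (ii), under Condition C an estimator that is uniformly equivalent to the TMLE for i.i.d.\ data remains equivalent to it under interference. This includes estimators for the exposure reallocation schemes of MPV.

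Condition C holds if the counts can be divided into a bounded number of intervals, within each of which $d(P_s,P_t)\le\lambda|s-t|/n$ for a fixed $\lambda$. Thus Lipschitz dependence on the proportion exposed is harmless, even with finitely many jumps of any size. The condition fails if $d(P_s,P_t)\ge\lambda_n|s-t|/n$ for counts within $\sqrt n$ of $np$, where $\lambda_n\to\infty$ however slowly, since each ball then contains $o(\sqrt n)$ of those counts. In that case efficiency without interference does not even imply consistency. The theorem of MPV, which concerns a specific estimator, is unaffected.

\section{Estimation \& Inference}

\subsection{A repair for every estimator}

Let $r=\lceil\sqrt n\rceil\le n/2$. Draw $V$ uniformly from $[-1,1]$ and set
\[
J=\lfloor r\bar A+r\bar A(1-\bar A)V\rfloor.
\]
Delete $J$ exposed and $r-J$ unexposed subjects, chosen uniformly at random. Shuffle the remaining subjects and apply $T_{n-r}$ to them. Let $\widetilde T_n$ be a median of the result over this randomization, with the data held fixed.

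\begin{theorem}\label{repair}
(a) If $T_n$ is UAL, then $\widetilde T_n$ transfers to every interference sequence, with the same influence curve.

(b) There are a class $\mathcal P$ and an interference sequence with direct effect zero that have the following property. For each $r_n=o(\sqrt n)$, some UAL estimator with influence curve \eqref{eic} exceeds $1/2$, with probability tending to one, simultaneously on all data sets formed by deleting at most $r_n$ subjects.
\end{theorem}

The repair uses $T_n$ as a black box, needs no knowledge of $k_n$, and costs nothing to first order when interference is absent. The proof also shows that a variance estimator that is uniformly consistent for i.i.d.\ data is consistent when applied to the reduced sample. With \eqref{cond}, this extends the conclusion of MPV for $\Psi_n$ to every efficient UAL estimator, once repaired.

\subsection{Wald intervals}

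For the target $\psi(P_S)$, a valid expansion does not give a valid interval. Define
\[
\sigma_P^2=PD_P^2,\qquad \rho_P=\mathrm{Corr}_P(D_P,A).
\]
Let $Z$ and $N$ be independent standard normal variables, with density $\varphi$ and upper tail $\bar\Phi$. For $c>0$ and $0\le R\le1$, set
\[
h_c(\rho,z)=\Pr\big(|\rho z+\sqrt{1-\rho^2}\,N|\ge c\big),\qquad
H_R(c)=E\sup_{0\le\rho\le R}h_c(\rho,Z).
\]

\begin{theorem}\label{wald}
Suppose $T_n$ transfers, $\liminf_n\min_s\sigma_{P_s}>0$, and $\hat\sigma/\sigma_{P_S}\to1$ in probability. Every subsequence has a further subsequence along which
\[
\Big(Z_n,\ \rho_{P_S},\ \frac{\sqrt n\{T_n-\psi(P_S)\}}{\hat\sigma}\Big)
\Rightarrow\big(Z,\ \rho,\ \rho Z+\sqrt{1-\rho^2}\,N\big),
\]
where $N$ is independent of $(Z,\rho)$. If $\limsup_n\max_s|\rho_{P_s}|\le R$, then
\[
\limsup_n\Pr\{\sqrt n\,|T_n-\psi(P_S)|\ge c\hat\sigma\}\le H_R(c).
\]
For $R>0$,
\[
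2\bar\Phi(c)<H_R(c)\le2\bar\Phi(c)+\frac{\arcsin R}{\pi}e^{-c^2/2},
\qquad
\lim_{R\uparrow1}H_R(c)\ge\bar\Phi(c)+\tfrac12e^{-c^2/2}.
\]
\end{theorem}

When $\rho$ is constant, as under smooth dependence on a convergent $k_n(\bar A)$, the limit is standard normal. In general $\rho$ depends on $Z$, because the same fluctuation in the number exposed both contributes to the sampling error and determines the outcome law. The analyst does not observe $Z_n$, since $p$ is unknown.

The loss is nevertheless bounded. For any estimator that transfers, a nominal 95\% interval has asymptotic coverage at least 87.6\%, and replacing $1.96$ by $2.36$ always restores 95\%.

\section{Efficiency for the Population-Average Effect}\label{s:eff}

We now show that a loss is unavoidable. In this section $\psi$ is the direct effect, $D_P$ is \eqref{eic}, $|Y|\le1$, and $W$ takes finitely many values. Fix a law $G_0$ that gives positive probability to every cell $(w,a)$. Let $g_0$ be its propensity score, and suppose that
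\[
R^2=\frac{\Var_{G_0}g_0(W)}{\Var_{G_0}A}>0.
\]
Let $\mathcal S$ be the class of interference sequences with $G\to G_0$ and $\liminf_n\min_s\sigma_{P_s}>0$. Let $\hat\psi_n$ be the sample average of the within-stratum differences in mean outcome, with empty cells given mean zero. This is the TMLE with saturated working models. For any estimator, define the standardized error
\[
\mathcal E(T_n)=\sqrt n\,\{T_n-\psi(P_S)\}/\sigma_{P_S}.
\]

\begin{theorem}\label{minimax}
(a) With the infimum taken over all sequences of estimators,
\[
\inf_{T}\ \sup_{\mathcal S}\ \limsup_nE\,\mathcal E(T_n)^2=1+R^2\sqrt{\frac2{\pi e}},
\]
and $\hat\psi_n$ attains this value.

(b) For every $c>0$,
\[
\sup_{\mathcal S}\limsup_n\Pr\{|\mathcal E(\hat\psi_n)|>c\}=H_R(c).
\]

(c) If $R\le1/2$ and $c\le2.3$, no sequence of estimators achieves a smaller value in (b).
\end{theorem}

Without interference, the corresponding values are $1$ and $2\bar\Phi(c)$. As $R$ approaches one, the risk in (a) approaches $1.484$, and the worst coverage of the nominal 95\% interval approaches a value between 87.6\% and 90.2\%. The excess vanishes as $R\to0$, so it comes from the combination of interference with covariate-dependent exposure.

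For $R\le1/2$, let $c_R$ solve $H_R(c_R)=0.05$. Theorem~\ref{wald} gives $c_R\le2.14$, so part (c) applies. The interval $\hat\psi_n\pm c_R\hat\sigma/\sqrt n$ has asymptotic coverage at least 95\% throughout $\mathcal S$. No interval with a smaller multiplier does, however it is centered.

One might hope to pay this price only at laws with $\rho_P\ne0$, which are those where the average effects among the exposed and the unexposed differ. The next result rules this out.

\begin{theorem}\label{adapt}
Let $0<\alpha<1/2$ and $2\bar\Phi(z_*)=\alpha$. Let $C_n$ be intervals with $\liminf_n\Pr\{\psi(P_S)\in C_n\}\ge1-\alpha$ for every sequence in $\mathcal S$. Suppose that at one law $P^0=G_0\otimes Q^0$, with $\tau_{P^0}$ constant and $\sigma_{P^0}>0$, their length under i.i.d.\ sampling satisfies
\[
\sqrt n\,|C_n|\le2z_*\sigma_{P^0}+o_p(1).
\]
Then at every law $P^1=G_0\otimes Q^1$ with $\rho_{P^1}\ne0$,
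\[
\liminf_n\,(P^1)^n\big(\sqrt n\,|C_n|\ge M\big)\ge1-2\alpha\qquad\text{for all }M<\infty.
\]
\end{theorem}

Thus a uniformly valid root-$n$ interval cannot match the usual length, even when there is in fact neither interference nor effect heterogeneity.

\section{Discussion}

Ignoring complete stratified interference has different consequences for the two kinds of target. For the conditional direct effect emphasized by MPV, every efficient UAL estimator gives valid inference, as it stands in the setting of Theorem~\ref{criterion}(i) and after deletion in general. For the population-average direct effect, the expansion can be recovered but the efficiency bound cannot. The least favorable sequences in Theorem~\ref{minimax} have finitely many outcome regimes, so they even satisfy Condition C. This is a further reason to report the conditional effect when a resource operates near capacity.

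Our results have limitations. The inconsistent estimators in Theorems~\ref{criterion} and~\ref{repair} are constructed for the purpose. They show what an i.i.d.\ guarantee fails to imply, and do not show that estimators in common use are inconsistent. We have assumed bounded influence curves throughout, and discrete covariates in Section~\ref{s:eff}. For $R>1/2$ the corrected Wald interval is valid, but we have not shown that it is optimal.

\appendix
\section{Proofs}

Let $I_M=\{s:|s-np|\le M\sqrt n\}$, so that $\Pr(S\notin I_M)\le M^{-2}$. Stirling's formula gives, uniformly in $u\in[\delta,1-\delta]$ and for large $m$,
\begin{equation}\label{bin}
\max_j\Pr\{\mathrm{Bin}(m,u)=j\}\le\frac C{\sqrt m},\qquad
\min_{|j-mu|\le M\sqrt m}\Pr\{\mathrm{Bin}(m,u)=j\}\ge\frac{c_M}{\sqrt m},
\end{equation}
with $c_M>0$. Given $S=s$, the two exposure arms are independent i.i.d.\ samples of sizes $s$ and $n-s$. Hence $\xi_n=n^{-1/2}\sum_if(O_i)$ satisfies
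\begin{equation}\label{mom}
\begin{aligned}
E(\xi_n\mid S=s)&=\sqrt n\,P_sf+Z_n\Cov_{P_s}(f,A)/\sqrt{pq},\\
\Var(\xi_n\mid S=s)&=\bar A\Var_{P_s}(f\mid A=1)+(1-\bar A)\Var_{P_s}(f\mid A=0).
\end{aligned}
\end{equation}
The last expression is at most $\Var_{P_s}(f)/\delta$.

\begin{proof}[Proof of Theorem~\ref{criterion}]
\emph{(i) implies (ii).} Fix $K$ and let $\mathcal N_t=\{s:d(P_s,P_t)\le K/\sqrt n\}$. For $s\in\mathcal N_t$,
\[
\chi^2(P_s,P_t)\le(1+\sqrt\Lambda)^2d(P_s,P_t)^2\le4\Lambda K^2/n.
\]
The two laws have the same marginal for $A$, so the divergence within either arm is at most $4\Lambda K^2/(\delta n)$. The likelihood ratio of $P_s^n(\cdot\mid S=s)$ to $P_t^n(\cdot\mid S=s)$ therefore has second moment at most $C_K^2=\exp(4\Lambda K^2/\delta)$. By \eqref{link}, the Cauchy--Schwarz inequality and Jensen's inequality, every event $B$ satisfies
\begin{equation}\label{ball}
\Pr(B,\,S\in\mathcal N_t)\le C_K\sum_s\Pr(S=s)\,P_t^n(B\mid S=s)^{1/2}\le C_KP_t^n(B)^{1/2}.
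\end{equation}
Sum over the $K$ centers in Condition C. Then let $n\to\infty$ and $\epsilon\to0$.

\emph{(i) implies (iii).} By \eqref{ball}, $T_n-L_n(P_t)=o_p(n^{-1/2})$ on $\{S\in\mathcal N_t\}$ for each center $t$. It remains to show that $L_n(P_s)-L_n(P_t)=o_p(n^{-1/2})$ given $S=s$, uniformly over $t$ and $s\in\mathcal N_t\cap I_M$.

Take any sequence of such pairs, and put $f=\psi(P_s)+D_{P_s}-\psi(P_t)-D_{P_t}$. The bound on $\chi^2$ makes $P_s^n$ contiguous to $P_t^n$. Both expansions of $T_n$ thus hold under $P_s^n$, so $n^{-1/2}\sum_if(O_i)\to0$ in $P_s^n$-probability. The functions $f-P_sf$ are uniformly bounded. If $\Var_{P_s}f$ had a positive limit point, the central limit theorem would contradict this convergence. Hence $\Var_{P_s}f\to0$, and then $\sqrt n\,P_sf\to0$. Both moments in \eqref{mom} tend to zero, as required.

\emph{(iii) implies (ii).} The indicator of $B_n$ is UAL for $\psi=0$ with $D_P=0$.

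\emph{(ii) implies (i).} Suppose Condition C fails. There are $\epsilon>0$ and a subsequence, with $K=K_n\to\infty$, along which any $K$ of the sets $\mathcal N_t$ have a union of probability less than $1-\epsilon$. Fix $M$ with $\Pr(S\notin I_M)\le\epsilon/2$.

Repeatedly remove from $I_M$ a set of $K$ counts whose laws are pairwise more than $K/\sqrt n$ apart, until this is no longer possible. Call these sets $F_1,\ldots,F_b$. A maximal separated subset of the remaining counts has fewer than $K$ elements, and its balls cover those counts. Therefore
\[
\Pr\Big(S\in\bigcup_jF_j\Big)\ge\epsilon/2,\qquad b\le(2M\sqrt n+1)/K.
\]
Let $\hat s_j$ maximize over $s\in F_j$ the i.i.d.\ likelihood of the first $m=\lfloor n/2\rfloor$ observations. Define
\[
B_n=\big\{S\in\{\hat s_1,\ldots,\hat s_b\}\big\},
\]
and let $B_n$ be empty off the subsequence. Under any $P^n$ with $P\in\mathcal P$, condition on the first $m$ observations and apply \eqref{bin} to the others. This gives $P^n(B_n)\le Cb/\sqrt{n-m}\to0$, uniformly in $P$.

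Now let $s\in F_j$. Markov's inequality for the square root of the likelihood ratio gives, for large $n$,
\[
P_s^m(\hat s_j\ne s)\le\sum_{t\in F_j\setminus\{s\}}\{1-d(P_s,P_t)^2/2\}^m\le Ke^{-K^2/5}.
\]
Given $S=s$, the density of the first $m$ observations relative to $P_s^m$ is
\[
\frac{\Pr\{\mathrm{Bin}(n-m,p)=s-\sum_{i\le m}a_i\}}{\Pr(S=s)},
\]
which is bounded by \eqref{bin}. Thus $\Pr(B_n\mid S=s)\to1$ uniformly on $\bigcup_jF_j$. It follows that $\limsup_n\Pr(B_n)\ge\epsilon/2$, so (ii) fails.

This construction did not use $\Lambda$. If $T_n$ is UAL, so is $T_n+1_{B_n}$, with the same functional and influence curve. They cannot both be consistent for $\psi(P_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{repair}]
(a) The deletion is feasible, because $0\le J\le2r\bar A\le S$ and $0\le r-J\le\lceil2r(1-\bar A)\rceil\le n-S$.

Put $m=n-r$ and fix $s\in I_M$. Given $S=s$ and $J=j$, the reduced sample has the law $P_s^m$ conditioned on having $s-j$ exposed subjects. Since $|s-j-mp|\le M\sqrt n+r$, that event has probability at least a constant times $n^{-1/2}$, by \eqref{bin}. Also
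\[
\Pr(J=j\mid S=s)\le\{2r\bar A(1-\bar A)\}^{-1}=O(n^{-1/2}).
\]
Different values of $j$ give disjoint events. Given $S=s$, the reduced sample therefore has a density relative to $P_s^m$ that is bounded uniformly over $s\in I_M$. Since $T_m$ is UAL and $M$ is arbitrary, its value $T'$ on that sample satisfies
\[
T'=\psi(P_S)+\frac1m\sum_{\rm kept}D_{P_S}(O_i)+o_p(n^{-1/2}).
\]

Let $a_n=\Cov_{P_S}(D_{P_S},A)$, so $|a_n|\le C$. The sum of $D_{P_S}$ over all subjects is $O_p(\sqrt n)$ by \eqref{mom}. Given $(S,V)$, its sum over the deleted subjects has mean $(J-rp)a_n/(pq)$ and variance $O(r)$. Since $J-rp=rpqV+O_p(1)$,
\[
\sqrt n\,\{T'-L_n(P_S)\}=-a_nV+e_n,\qquad e_n=o_p(1).
\]
Fix $\eta\in(0,1)$. With probability tending to one, $\Pr(|e_n|>\eta\mid\text{data})<\eta/2$. On that event, $-a_nV+e_n$ exceeds $(C+1)\eta$ with conditional probability less than $(1-\eta)/2+\eta/2=1/2$. The same holds for its negative. Every conditional median thus lies within $(C+1)\eta$ of zero.

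(b) Take no covariates and a binary outcome. Let $\mathcal P$ consist of the laws with $P(A=1)$ and both $P(Y=1\mid A=a)$ in $[1/4,3/4]$. Let $p=1/2$, and let the risk in both arms be $\vartheta(Z_n)$, where $\vartheta=1/4+\bar\Phi/2$.

Choose $\epsilon_m\to0$ with $\epsilon_m/\sup_{n\ge m}\{(1+r_n)/\sqrt n\}\to\infty$. Then choose $l_m\to\infty$ with $\epsilon_m/\varphi(l_m)\to0$. For a sample of size $m$ with $j$ exposed, write $z=(2j-m)/\sqrt m$. Let $T_m$ be the difference in means plus the indicator of
\[
B_m=\{|z|\le l_m,\ |\bar Y-\vartheta(z)|\le\epsilon_m\}.
\]
Under i.i.d.\ sampling, $|\bar Y-E_PY|\le\epsilon_m$ with probability tending uniformly to one. When this holds, $B_m$ confines $z$ to a nonrandom interval of length $8\epsilon_m/\varphi(l_m)$. By \eqref{bin}, $\sup_PP^m(B_m)\to0$. So $T_m$ is UAL with influence curve \eqref{eic}.

Under the interference sequence, both arm means equal $\vartheta(Z_n)+O_p(n^{-1/2})$. Any deletion of at most $r_n$ subjects changes them by $O_p(r_n/n)$ and changes $z$ by $O(r_n/\sqrt n)$, uniformly over deletions. With probability tending to one, every reduced sample is therefore in $B_m$ and has a difference in means greater than $-1/2$.
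\end{proof}

\begin{proof}[Proof of Theorem~\ref{wald}]
Apply \eqref{mom} with $f=D_{P_s}/\sigma_{P_s}$. For $s\in I_M$, the conditional mean of $\xi_n$ is $\rho_{P_s}Z_n$ and its conditional variance is $1-\rho_{P_s}^2+O(n^{-1/2})$. After sorting by arm, the terms $f(O_i)$ are independent and uniformly bounded. Expanding their characteristic functions gives, uniformly on $I_M$,
\begin{equation}\label{cf}
E(e^{\mathrm{i}t\xi_n}\mid S=s)=\exp\{\mathrm{i}t\rho_{P_s}Z_n-t^2(1-\rho_{P_s}^2)/2\}+o(1).
\end{equation}
The pair $(Z_n,\rho_{P_S})$ is tight and $Z_n\Rightarrow Z$, which proves the first claim. Since $h_c$ is even in $\rho$, the portmanteau theorem bounds the limiting error probability by $Eh_c(\rho,Z)\le H_R(c)$.

We have $h_c(0,z)=2\bar\Phi(c)$, whereas $h_c(R,z)\to1$ as $|z|\to\infty$. This gives the strict lower bound. For the upper bound,
\[
H_R(c)\le2\Pr\Big\{\max_{0\le a\le\arcsin R}(Z\sin a+N\cos a)\ge c\Big\}.
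\]
On the circle of radius $t\ge c$, this event is an arc of angle $2\arccos(c/t)+\arcsin R$. The two terms contribute probabilities $\bar\Phi(c)$ and $e^{-c^2/2}\arcsin(R)/(2\pi)$.

For the last bound, take $\rho=|z|/c$ when $|z|<c$ and keep only one tail. When $|z|>c$, let $\rho\uparrow1$. By monotone convergence,
\begin{align*}
\lim_{R\uparrow1}H_R(c)&\ge2\bar\Phi(c)+E\big\{\bar\Phi(\sqrt{c^2-Z^2});\,|Z|<c\big\}\\
&=2\bar\Phi(c)+\tfrac12\{e^{-c^2/2}-2\bar\Phi(c)\}.\qedhere
\end{align*}
\end{proof}

The remaining proofs use a form of the H\'ajek--Le Cam averaging argument (see van der Vaart, 1998, Chapter 8). In this form the loss may depend on the unobserved noise.

\begin{lemma}\label{avg}
Let $\mathbb Q_{n,\theta}$, $\theta\in\mathbb R^k$, be laws such that, under $\mathbb Q_{n,0}$, $X_n\Rightarrow X\sim N(0,I_k)$ and
\[
\log\frac{d\mathbb Q_{n,\theta}}{d\mathbb Q_{n,0}}=\theta^\top X_n-|\theta|^2/2+o_p(1),
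\]
where the supremum of the remainder over any bounded set is $o_p(1)$. Let $f$ be measurable with values in $[0,C]$, and let $t_n$ be any statistics. For each $\epsilon>0$ there is a bounded sequence $\theta_n$ with
\[
\liminf_nE_{\theta_n}f(X_n-\theta_n,t_n)\ge\inf_tEf(X,t)-\epsilon.
\]
\end{lemma}

\begin{proof}
Integrate the risk over $\theta\in[-M-M',M+M']^k$, change measure to $\mathbb Q_{n,0}$, and keep only the event $X_n\in[-M,M]^k$. The likelihood ratio is $\{1+o_p(1)\}\varphi_k(X_n-\theta)/\varphi_k(X_n)$, where $\varphi_k$ is the density of $X$. On the retained event $x=X_n-\theta$ ranges over a set containing $[-M',M']^k$. The integral of $f(x,t_n)\varphi_k(x)$ over that set is at least
\[
\beta=\inf_tEf(X,t)-C\Pr(X\notin[-M',M']^k).
\]
Moreover $E_0[1\{X_n\in[-M,M]^k\}/\varphi_k(X_n)]\to(2M)^k$. The average risk thus has lower limit at least $\beta\{M/(M+M')\}^k$. Take $M'$ and then $M$ large, and choose $\theta_n$ with risk at least the average.
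\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
\emph{Upper bounds.} When no cell is empty, $\hat\psi_n-\Psi_n$ equals the average in \eqref{cond} with the empirical propensity score in place of $g$. That score is consistent, and the residual sum in each cell is $O_p(\sqrt n)$. Hence $\hat\psi_n$ transfers.

All cell counts exceed a fixed multiple of $n$ except with exponentially small probability. Hoeffding's inequality, applied to the cell frequencies and conditionally to the residuals, then shows that $\mathcal E(\hat\psi_n)$ has bounded fourth moments.

By \eqref{eic}, $\Cov(D_P,A)=\Cov\{\tau_P(W),g(W)\}$ and $\sigma_P^2\ge\Var\tau_P(W)$. So $\limsup_n\max_s|\rho_{P_s}|\le R$. Theorem~\ref{wald} gives the upper bound in (b). It also bounds the limiting risk by
\[
E\{1+\rho^2(Z^2-1)\}\le1+R^2E(Z^2-1)_+=1+2R^2\varphi(1),
\]
which is the value in (a).

\emph{A least favorable family.} Let $p_0$, $q_0$ and $\kappa_0$ refer to $G_0$. Let $F$ be the law of $(W,A,U)$, where $(W,A)\sim G_0$ and $U$ is an independent fair sign. For $b\in[0,1]$, put
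\[
Y^{(b)}=bAg_0(W)+(1-b)U.
\]
Its direct effect is $\psi_b=bp_0$, with influence curve $D_b=b(g_0-p_0)+(1-b)\kappa_0U$. Write $\sigma_b$ and $\rho_b$ for the corresponding quantities. Then $\sigma_b$ is bounded away from zero, and $\rho_b$ runs continuously from $0$ to $R$.

Let $e_1,e_2,e_3$ be the functions
\[
A-p_0,\qquad g_0(W)-E_F\{g_0(W)\mid A\},\qquad\kappa_0(W,A)U,
\]
scaled to unit variance. They are orthonormal, and $D_b/\sigma_b=\lambda_b^\top e$ for a unit vector $\lambda_b$ with first coordinate $\rho_b$. Define
\[
dF_{n,\theta}=\prod_{j=1}^3(1+\theta_je_j/\sqrt n)\,dF.
\]
For bounded $\theta$ and large $n$ this is a probability law, since $Ee_1=E(e_2\mid A)=E(e_3\mid W,A)=0$. The laws $F_{n,\theta}^n$ satisfy Lemma~\ref{avg} with $X_n=n^{-1/2}\sum_ie(W_i,A_i,U_i)$.

Let $b(\cdot)$ be a step function with finitely many steps, equal to $b_k$ on $B_k$. Draw the triples from $F_{n,\theta}^n$, and report the outcomes $Y_i^{(b_k)}$ when $X_{n,1}-\theta_1\in B_k$. Since $X_{n,1}$ is a function of $S$, any bounded sequence $\theta_n$ defines a member of $\mathcal S$.

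At $\theta=0$, Theorem~\ref{wald} shows that the error probability in (b) tends to $Eh_c(\rho_{b(Z)},Z)$. Because $R<1$, $h_c$ is continuous on $[0,R]\times\mathbb R$. Even step functions therefore bring this limit arbitrarily close to $H_R(c)$. This proves (b).

\emph{A bound for all estimators.} Let $T_n^{(k)}$ be the value of an arbitrary estimator on the data with outcomes $Y_i^{(b_k)}$. It is a function of the triples. In regime $k$, the target is
\[
\psi_{b_k}+\sigma_{b_k}\lambda_{b_k}^\top\theta/\sqrt n+O(n^{-1}),
\]
since it is a smooth function of finitely many cell probabilities with gradient $D_{b_k}$. Put $t_{nk}=\sqrt n(T_n^{(k)}-\psi_{b_k})/\sigma_{b_k}-\lambda_{b_k}^\top X_n$. In that regime, uniformly for bounded $\theta$,
\[
\mathcal E(T_n)=\{1+o(1)\}\{t_{nk}+\lambda_{b_k}^\top(X_n-\theta)\}+o(1).
\]
Let $\ell\ge0$ be continuous and constant outside a compact set. Apply Lemma~\ref{avg} to $f(x,t)=\sum_k1\{x_1\in B_k\}\ell(t_k+\lambda_{b_k}^\top x)$. This yields
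\begin{equation}\label{lower}
\sup_{\mathcal S}\limsup_nE\,\ell\{\mathcal E(T_n)\}\ge
\sum_k\inf_tE\Big\{\ell\Big(t+\rho_{b_k}Z+\sqrt{1-\rho_{b_k}^2}\,N\Big);\,Z\in B_k\Big\}.
\end{equation}

\emph{Lower bound in (a).} Take $b(z)=1\{|z|>1\}$ and $\ell(x)=\min(x^2,M)$, and let $M\to\infty$. By Fatou's lemma along near-minimizers, each infimum in \eqref{lower} tends to the infimum for squared error. By symmetry, the latter is attained at $t=0$. The sum is $1+R^2E(Z^2-1)_+$.

\emph{Lower bound in (c).} Put $z_0^2=27/16$ and $\nu=\sqrt{1-\rho^2}$. We verify three facts for $0\le\rho\le1/2$.

First, $h_c(\rho,z)$ is nondecreasing in $\rho$ for $z\ge z_0$. Its derivative has the sign of $z\tanh y-c\rho$, where $y=c\rho z/\nu^2$. Since $\tanh y\ge y/\sqrt{1+y^2}$, it suffices that
\[
z^4\ge(1-\rho^2)^2+c^2\rho^2z^2.
\]
The right side is convex in $\rho^2$, so we check the endpoints. The case $\rho=0$ is immediate. At $\rho=1/2$ we need $z^2(z^2-c^2/4)\ge9/16$, which holds for $z^2\ge27/16$ and $c\le2.3$.

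Second, for $|z|\le z_0$ the equal mixture of $N(\rho z,\nu^2)$ and $N(-\rho z,\nu^2)$ is unimodal. Its density is proportional to $e^{-x^2/(2\nu^2)}\cosh(\rho zx/\nu^2)$, which decreases on $x\ge0$ because $\rho|z|\le\nu$.

Third, $\rho Z+\nu N$ has a unimodal sub-density on the event $|Z|>z_0$. With $a=z_0/\nu\le3/2$ and $\beta=\rho/\nu\le1/\sqrt3$, this sub-density is
\[
u(x)=\varphi(x)\{\bar\Phi(a-\beta x)+\bar\Phi(a+\beta x)\}.
\]
For $x\ge0$, the derivative $u'(x)$ is a positive multiple of
\[
\beta\varphi(a)\sinh(a\beta x)-x\int_a^\infty\varphi(t)\cosh(t\beta x)\,dt
\le x\cosh(a\beta x)\{\beta^2a\varphi(a)-\bar\Phi(a)\}.
\]
The ratio $\bar\Phi(a)/\{a\varphi(a)\}$ decreases in $a$ and exceeds $0.34$ at $a=3/2$. Hence $u'(x)\le0$.

By the first fact, the even step functions approaching $H_R(c)$ may be taken equal to one on $|z|>z_0$. By the other two, every term of \eqref{lower} then involves a symmetric unimodal sub-density. For such a density, the centered interval has the most mass among intervals of a given length. If $\ell$ is a nondecreasing function of $|x|$, each infimum is consequently attained at $t=0$. Letting $\ell$ increase to $1\{|x|>c\}$ proves (c).
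\end{proof}

\begin{proof}[Proof of Theorem~\ref{adapt}]
Fix $v\in\mathbb R$ and $\eta>0$. Let $dG_n=(1+ve_1/\sqrt n)\,dG_0$, with $e_1=(A-p_0)/\sqrt{p_0q_0}$. This changes only the marginal of $A$, so it leaves the law of the data given $S$ unchanged. It moves the target under $Q^1$ to
\[
\psi_{n,v}=\psi(G_n\otimes Q^1)=\psi(P^1)+v\rho_{P^1}\sigma_{P^1}/\sqrt n.
\]
Define
\[
\Gamma_n=\{s:(P^1)^n(\psi_{n,v}\notin C_n\mid S=s)>\alpha+\eta\},\qquad
\gamma_n=G_n^n(S\in\Gamma_n).
\]
We show that $\gamma_n\to0$.

Since $\tau_{P^0}$ is constant, $\zeta=D_{P^0}/\sigma_{P^0}$ has mean zero given $(W,A)$. Put $dQ^0_\theta=(1+\theta\zeta/\sqrt n)\,dQ^0$ and $P_{n,\theta}=G_n\otimes Q^0_\theta$. For bounded $\theta$,
\[
\psi(P_{n,\theta})=\psi(P^0)+\theta\sigma_{P^0}/\sqrt n+o(n^{-1/2}).
\]
The laws $P_{n,\theta}^n$ are contiguous to $(P^0)^n$, so the assumed bound on $|C_n|$ holds under them too.

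We claim that for each $\epsilon>0$ there is a bounded sequence $\theta_n$ with
\begin{equation}\label{spent}
P_{n,\theta_n}^n\{\psi(P_{n,\theta_n})\notin C_n,\ S\notin\Gamma_n\}\ge\alpha(1-\gamma_n)-\epsilon-o(1).
\end{equation}
This is trivial when $1-\gamma_n<\epsilon$. Along the other $n$, condition on $S\notin\Gamma_n$. The likelihood ratio in $\theta$ is unchanged, since $\theta$ does not affect the law of $S$. By \eqref{cf} with zero correlation, $X_n=n^{-1/2}\sum_i\zeta(O_i)$ remains asymptotically standard normal. Let $m_n$ be the midpoint of $C_n$, and apply Lemma~\ref{avg} with
\[
t_n=\sqrt n\{m_n-\psi(P^0)\}/\sigma_{P^0}-X_n,\qquad f(x,t)=1\{|x+t|>z_*+\epsilon'\}.
\]
By the length bound, $f(X_n-\theta_n,t_n)=1$ implies noncoverage outside an event of vanishing probability. Also $\inf_tEf(X,t)=2\bar\Phi(z_*+\epsilon')$, which tends to $\alpha$ as $\epsilon'\downarrow0$. This proves \eqref{spent}.

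Now take the interference sequence with $G=G_n$ that uses $Q^1$ for $s\in\Gamma_n$ and $Q^0_{\theta_n}$ otherwise. It belongs to $\mathcal S$. Its noncoverage probability is at least
\[
(\alpha+\eta)\gamma_n+\alpha(1-\gamma_n)-\epsilon-o(1)=\alpha+\eta\gamma_n-\epsilon-o(1).
\]
Validity forces $\limsup_n\gamma_n\le\epsilon/\eta$ for every $\epsilon$, so $\gamma_n\to0$. By contiguity, $G_0^n(S\in\Gamma_n)\to0$. Since $\eta$ was arbitrary,
\[
\liminf_n\,(P^1)^n(\psi_{n,v}\in C_n)\ge1-\alpha\qquad\text{for every }v.
\]
Apply this with $v=0$ and $v=M/(\rho_{P^1}\sigma_{P^1})$. With limiting probability at least $1-2\alpha$, the interval contains two points a distance $M/\sqrt n$ apart.
\end{proof}

\end{document}
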